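# A short proof of the inconsistency of QPL1 in Markov network structure learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov networks describe the dependencies among random variables by an undirected graph. Quasi-pseudolikelihood (QPL) is a family of scores for learning this graph from binary variables blurred by continuous noise. Heikkilä showed that one member of the family, QPL1, is inconsistent on a chain of three nodes for almost every value of the mean noise.

We give a short, self-contained proof. The limiting table of fuzzy counts is a product of invertible $2\times2$ matrices, whereas the conditional independence of the chain would make it singular. Stirling's formula then shows that a false edge raises the score exponentially. The proof covers every mean noise in $(0,1/2)$, every fixed prior, and both the local and the global estimator.

**Keywords:** Markov networks, structure learning, quasi-pseudolikelihood, consistency

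## Chapter 1. Introduction

A graphical model lets us read the conditional independencies of a distribution from a graph. When the graph is unknown, a common approach is to score the candidates and choose the best one. The least we can ask of a score is consistency: with enough data, the true graph should win.

For discrete data, Pensar & al. [11] introduced the marginal pseudo-likelihood (MPL) and proved it consistent. The QPL scores, due to Dikmen [4] and presented in Heikkilä's thesis [6], extend MPL to observations in $[0,1]$ by using fuzzy counts in place of counts. The main theorem of the thesis [6, Theorem A.2.7] states that QPL1 need not preserve the dependence structure, and is therefore not consistent in general.

The proof in [6], the only earlier one we know of, goes through a consistency criterion and five lemmas, one of which imports the consistency theorem for MPL. It then expands a polynomial in the mean noise and eight cell counts, and solves five equations for its coefficients. Up to five noise levels are left undecided. Here a single matrix product replaces this calculation, and neither the criterion nor the MPL theorem is needed. The only outside results we use are the strong law of large numbers, Stirling's formula, and the information inequality stated in section 2.1.

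Several ideas come from earlier work. The three-node chain, and the reading of fuzzy counts as counts from another binary model, are from [6]. The entropy limit of a Dirichlet score is standard for ordinary counts (see e.g. [8]). The matrix product is the usual one for hidden Markov chains, and such factorizations are a basic tool for identifying latent variable models [1], [2]. It has long been known that conditioning on a misclassified variable leaves some association behind [5]. For binary tree models this effect is noted in [7], [9] and [10], and [7] works out the covariances of a noisy three-node chain. We make no claim to the effect itself. Our contribution is the short route from the definition of QPL1 to its inconsistency.

In chapter 2 we fix the notation and define the score. In chapter 3 we prove two lemmas and the theorem, and chapter 4 concludes. Appendix A, which the theorem does not depend on, treats restricted classes of graphs.

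## Chapter 2. Structure learning with QPL1

### 2.1 Notations and definitions

Let $X=(X_1,\dots,X_d)$ be random variables with values in $\{0,1\}$, and let $G$ be an undirected graph on $V=\{1,\dots,d\}$. The *Markov blanket* $mb(j)$ is the set of neighbours of $j$. The distribution of $X$ is *positive* if every configuration has positive probability. It is *faithful* to $G$ if its conditional independencies are exactly those given by separation in $G$.

For a finite-valued random vector $Z$, a set $M\subseteq V$ and distinct nodes $j,t\notin M$, we write $H(Z_j\mid Z_M)$ for the conditional entropy, and

$$I(Z_j;Z_t\mid Z_M)=H(Z_j\mid Z_M)-H(Z_j\mid Z_M,Z_t)$$

for the conditional mutual information, which is symmetric in $j$ and $t$. The *information inequality*, a case of Jensen's inequality, says that $I(Z_j;Z_t\mid Z_M)\ge0$, with equality if and only if $Z_j\perp\!\!\!\perp Z_t\mid Z_M$ [3, Section 2.6].

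### 2.2 Quasi-pseudolikelihood

Suppose we observe $y_{j,k}\in[0,1]$ for $j\in V$ and $k=1,\dots,n$. The next two definitions are equations (3.21)–(3.23) of [6].

**Definition 2.2.1** (Fuzzy count). For $U\subseteq V$ and $z\in\{0,1\}^U$, let

$$s_U(z)=\sum_{k=1}^n\prod_{j\in U}\bigl(1-|z_j-y_{j,k}|\bigr).$$

Given a node $j$ and a candidate blanket $M\subseteq V\setminus\{j\}$, we abbreviate $s_{ijl}=s_{\{j\}\cup M}(i,l)$ and $s_{jl}=s_M(l)$, where $i\in\{0,1\}$ and $l\in\{0,1\}^M$. Since $(1-y)+y=1$,

$$s_{0jl}+s_{1jl}=s_{jl}.\tag{2.1}$$

**Definition 2.2.2** (QPL1 score). Let $\alpha_{ijl}>0$ be prior parameters, which may depend on $M$ but not on $n$, and put $\alpha_{jl}=\alpha_{0jl}+\alpha_{1jl}$. The local and global scores are

$$S_j(M)=\prod_{l\in\{0,1\}^M}\frac{\Gamma(\alpha_{jl})}{\Gamma(s_{jl}+\alpha_{jl})}\prod_{i=0}^1\frac{\Gamma(s_{ijl}+\alpha_{ijl})}{\Gamma(\alpha_{ijl})},\qquad S(G)=\prod_{j\in V}S_j(mb(j)).$$

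The local estimator at $j$ maximizes $S_j$, and the global estimator maximizes $S$. An estimator is *consistent* if, almost surely, it equals the true blanket or graph for all large $n$.

## Chapter 3. Inconsistency of QPL1

The idea is that QPL1 sees a randomly flipped copy $Z$ of $X$. The lemmas express the limits of the counts and of the score in terms of $Z$. The theorem then shows that $Z$ has a dependence which $X$ lacks.

### 3.1 General assumptions

We use the assumptions of [6, Section A.2.1]. The distribution of $X$ is positive and faithful to a graph $G^*$. The noise variables $\epsilon_1,\dots,\epsilon_d\in[0,1]$ have a common mean $\xi\in(0,1/2)$, and $X,\epsilon_1,\dots,\epsilon_d$ are mutually independent. The observations are independent copies of $Y$, where $Y_j=|X_j-\epsilon_j|$.

Let $Z$ be obtained by flipping each coordinate of $X$ independently with probability $\xi$. Indexing rows and columns by $\{0,1\}$, this means

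$$P(Z=z\mid X)=\prod_{j\in V}K(X_j,z_j),\qquad K=\begin{pmatrix}1-\xi&\xi\\ \xi&1-\xi\end{pmatrix}.$$

In particular, the distribution of $Z$ is positive.

### 3.2 Lemmas

The first lemma identifies the limit of the fuzzy counts. It is a compact form of [6, Lemma A.2.3], and we prove it directly.

**Lemma 3.2.1.** *For all $U$ and $z$, almost surely $s_U(z)/n\to P(Z_U=z)$.*

*Proof.* The factor $1-|z_j-Y_j|$ equals $1-\epsilon_j$ if $z_j=X_j$, and $\epsilon_j$ otherwise. Given $X$, these factors are thus independent with means $K(X_j,z_j)$. Their product over $j\in U$ therefore has expectation $P(Z_U=z)$, and the strong law of large numbers applies. □

The second lemma gives the growth rate of the score.

**Lemma 3.2.2.** *For all $j$ and $M$, almost surely $\frac1n\log S_j(M)\to-H(Z_j\mid Z_M)$.*

*Proof.* By Stirling's formula, $\log\Gamma(x)=x\log x-x+o(x)$ as $x\to\infty$. So if $s/n\to p>0$ and $\alpha$ is fixed,

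$$\log\Gamma(s+\alpha)=s(\log n-1)+np\log p+o(n).$$

By Lemma 3.2.1, this applies to $s_{ijl}$ with $p_{il}=P(Z_j=i,Z_M=l)$, and to $s_{jl}$ with $p_l=P(Z_M=l)$. In $\log S_j(M)$ the terms $s(\log n-1)$ cancel exactly by (2.1), leaving

$$\frac1n\log S_j(M)\to\sum_{i,l}p_{il}\log p_{il}-\sum_l p_l\log p_l=-H(Z_j\mid Z_M).\qquad\square$$

### 3.3 Consistency check for QPL1

**Theorem 3.3.1.** *Let $G^*$ be the chain $1-2-3$, and let $G^+$ be the triangle on the same nodes. For every model satisfying the assumptions of section 3.1, the following hold almost surely.*

1. *The fuzzy counts lose the independence $X_1\perp\!\!\!\perp X_3\mid X_2$: for all $a,b\in\{0,1\}$,*
$$\lim_{n\to\infty}\frac{s_{\{1,2,3\}}(a,b,0)}{s_{\{2,3\}}(b,0)}\ne\lim_{n\to\infty}\frac{s_{\{1,2,3\}}(a,b,1)}{s_{\{2,3\}}(b,1)}.$$
2. *For all large $n$, we have $S_1(\{2,3\})>S_1(\{2\})$ and $S(G^+)>S(G^*)$.*

*Such models exist for every $\xi\in(0,1/2)$. Hence neither the local nor the global QPL1 estimator is consistent in general.*

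*Proof.* Fix $b\in\{0,1\}$ and define the $2\times2$ matrices

$$\begin{aligned}
A(u,v)&=P(X_1=u,X_2=v), & D_b&=\operatorname{diag}\bigl(K(0,b),K(1,b)\bigr),\\
B(v,w)&=P(X_3=w\mid X_2=v), & Q_b(a,c)&=P(Z_1=a,Z_2=b,Z_3=c).
\end{aligned}$$

Since $X_1\perp\!\!\!\perp X_3\mid X_2$ and $K$ is symmetric,

$$Q_b(a,c)=\sum_{u,v,w}K(a,u)\,A(u,v)\,K(v,b)\,B(v,w)\,K(w,c),$$

that is,

$$Q_b=K\,A\,D_b\,B\,K.\tag{3.1}$$

Every factor is invertible. Indeed, $\det K=1-2\xi$ and $\det D_b=\xi(1-\xi)$. Proportional rows in $A$ or $B$ would mean $X_1\perp\!\!\!\perp X_2$ or $X_2\perp\!\!\!\perp X_3$, and faithfulness excludes both.

So the two columns of $Q_b$ are not proportional. Normalized, they are different distributions on $\{0,1\}$, and hence for each $a$

$$P(Z_1=a\mid Z_2=b,Z_3=0)\ne P(Z_1=a\mid Z_2=b,Z_3=1).\tag{3.2}$$

By Lemma 3.2.1, this is the first claim.

By (3.2) and the information inequality, $\delta=I(Z_1;Z_3\mid Z_2)>0$. Lemma 3.2.2 gives, almost surely,

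$$\frac1n\log\frac{S_1(\{2,3\})}{S_1(\{2\})}\to\delta,\qquad\frac1n\log\frac{S_3(\{1,2\})}{S_3(\{2\})}\to\delta.$$

Node 2 has the same blanket in both graphs, so $\frac1n\log\bigl(S(G^+)/S(G^*)\bigr)\to2\delta$. This proves the second claim.

For existence, take $\epsilon_j$ uniform on $[0,2\xi]$. Let $X$ be the Markov chain that starts from a fair bit and keeps its value with probability $3/4$ at each step. This distribution is positive and satisfies $X_1\perp\!\!\!\perp X_3\mid X_2$. No other independence holds: any two of the variables are fair bits that agree with probability $3/4$ or $5/8$, and each adjacent pair has odds ratio $9$ given the third variable. □

## Chapter 4. Conclusions

The inconsistency of QPL1 comes down to the factorization (3.1). The same identity explains the original calculation. Up to sign, the polynomial expanded in [6, equation (A.43)] is

$$\det Q_b=\xi(1-\xi)(1-2\xi)^2\det A\,\det B.$$

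Its only roots are $0$, $1/2$ and $1$, so the exceptional noise levels that [6] allows for do not occur in $(0,1/2)$.

The proof also measures the failure. The triangle beats the true chain by a factor $e^{2\delta n+o(n)}$, where $\delta$ does not depend on the prior. No fixed equivalent sample size, and no fixed positive prior on the graphs, can restore consistency. Lemma 3.2.1 relies on the product form of the QPL1 counts, and we make no claim about the other variant, QPL2.

## Appendix A. Restricted graph structures

It is remarked in [6, Section 3.3.1] that the inconsistency persists for chordal and for bipartite graphs. If the restriction concerns the true graph, this follows from Theorem 3.3.1, since a chain belongs to both classes. If it also concerns the candidates, the theorem still covers chordal graphs, since the triangle is chordal. For bipartite candidates we use one more node.

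Let $X$ be positive and faithful to the chain $G^*=1-2-3-4$. Then $X_1\perp\!\!\!\perp X_4\mid X_2$, and $X_2$ is independent of neither $X_1$ nor $X_4$. The derivation of (3.2) therefore applies with node 4 in place of node 3, and gives $I(Z_1;Z_4\mid Z_2)>0$. Adding the edge $\{1,4\}$ produces the four-cycle $C$, which is bipartite. By Lemma 3.2.2, almost surely

$$\frac1n\log\frac{S(C)}{S(G^*)}\to I(Z_1;Z_4\mid Z_2)+I(Z_1;Z_4\mid Z_3)>0.$$

The example of section 3.3, continued for one more step, is such a model. To check faithfulness, condition on any set of nodes. Each remaining segment is then a Markov chain whose adjacent pairs have odds ratio $9$. Its transition matrices and their products are invertible, so any two nodes of the segment are dependent.

## Bibliography

[1] Allman, Elizabeth S.; Catherine Matias & John A. Rhodes: Identifiability of parameters in latent structure models with many observed variables. In *Annals of Statistics*, Vol. 37, No. 6A, p.3099-3132, 2009.

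[2] Chang, Joseph T.: Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. In *Mathematical Biosciences*, 137, p.51-73, 1996.

[3] Cover, Thomas M. & Joy A. Thomas: *Elements of Information Theory*, second edition. Wiley, 2006.

[4] Dikmen, Onur: Inferring Structures of Continuous Markov Random Fields using Quasi-Pseudolikelihood. Unpublished manuscript, as cited in [6].

[5] Greenland, Sander: The effect of misclassification in the presence of covariates. In *American Journal of Epidemiology*, 112, p.564-569, 1980.

[6] Heikkilä, Mikko: *Quasi-Pseudolikelihood in Markov network structure learning.* Master's thesis, University of Helsinki, 2016.

[7] Katiyar, Ashish; Vatsal Shah & Constantine Caramanis: Robust Estimation of Tree Structured Ising Models. *arXiv:2006.05601*, 2020.

[8] Koller, Daphne & Nir Friedman: *Probabilistic Graphical Models: Principles and Techniques.* MIT Press, 2009.

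[9] Labouriau, Rodrigo: Graphical Models Induced by Irreversible Event Accumulation on Trees, Section 10.5. *arXiv:2610.40127*, 2026.

[10] Nikolakakis, Konstantinos E.; Dionysios S. Kalogerias & Anand D. Sarwate: Predictive Learning on Hidden Tree-Structured Ising Models. *arXiv:1812.04700*, 2018.

[11] Pensar, Johan; Henrik Nyman; Juha Niiranen & Jukka Corander: Marginal Pseudo-Likelihood Learning of Discrete Markov Network Structures. In *Bayesian Analysis*, Vol. 12, No. 4, p.1195-1215, 2017.
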